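# A Short Proof of the Partial-State DADS Theorem for Matched Unmodeled Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Karafyllis and Krstic on partial-state Deadzone-Adapted Disturbance Suppression (DADS) control. The theorem concerns smooth, finite-dimensional systems with matched uncertainties and unmeasured dynamics, under Lyapunov and growth conditions, with disturbances and parameters that are bounded but of unknown size. The controller, the range of its parameters and all conclusions are unchanged. One non-increasing function, quadratic in the excess over the deadzone and containing the logarithm of the gain, yields both the bound on the gain and the regulation of the measured state. The proof needs no threshold for the gain, no use of Barbălat's Lemma and no external comparison principle.

## 1. Introduction

An adaptive controller that is exposed to persistent disturbances must regulate the plant without letting its own state drift. Classical tools for robustness include leakage and projection (see [2]), nonlinear damping (see [11]) and deadzones (see [13]). High-gain adaptation was combined with a deadzone in $\lambda$-tracking (see [1]).

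The Deadzone-Adapted Disturbance Suppression (DADS) scheme of [4, 5, 9] adapts the strength of a nonlinear damping term through a deadzone. Karafyllis and Krstic [6] extended it to plants with matched unmodeled dynamics. Their main result, Theorem 1 in [6], assumes the Lyapunov and growth conditions recalled below as Assumption (A). It shows that, for all bounded disturbances and parameters, the closed-loop state is bounded and the measured state approaches an assigned neighborhood of zero.

The proof in [6] bounds the gain by means of a semiglobal exponential estimate and a case analysis, and then obtains regulation from Barbălat's Lemma. The same exponential estimate is used in [7]. Further partial-state results appear in [8, 3]. In [3], where the decay rate is linear, the gain is bounded by Lemma 4.1 of [5] and regulation again comes from Barbălat's Lemma.

This note proves Theorem 1 of [6] in full from one dissipation inequality and two scalar lemmas, each with a proof of a few lines. The main point is that a single monotone function gives both the gain bound and regulation.

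Section 2 states the theorem and the lemmas. Section 3 compares the argument with earlier ones and credits its ingredients. The proofs are in Section 4, and Section 5 comments on their scope.

**Notation and Basic Notions.** The conventions below follow [6].

* We write $\mathbb{R}_+=[0,+\infty)$ and $s^+=\max(s,0)$. The Euclidean norm is $|\cdot|$, a prime denotes transposition, and $\|\cdot\|_\infty$ is the essential supremum norm. Limits and upper limits of measurable inputs disregard sets of measure zero.

* $K$ consists of the continuous, strictly increasing functions $\mathbb{R}_+\to\mathbb{R}_+$ that vanish at zero, and $K_\infty$ of the unbounded ones. A continuous $\omega:\mathbb{R}_+^2\to\mathbb{R}_+$ is in $KL$ if each $\omega(\cdot,t)$ is in $K$ and each $\omega(s,\cdot)$ is non-increasing with limit zero.

* A continuous $F:\mathbb{R}^j\to\mathbb{R}_+$ is positive definite if it vanishes exactly at the origin, and radially unbounded if its sublevel sets are compact.

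Two textbook facts are used without proof.

**(F1)** A continuous, positive definite, radially unbounded function on $\mathbb{R}^j$ lies between two $K_\infty$ functions of the norm (Lemma 4.3 in [10]). Hence, for any two such functions $F,G$, there is $\rho\in K_\infty$ with $\rho(F)\le G$.

**(F2)** A differential equation with locally Lipschitz right-hand side and measurable, essentially bounded inputs has a unique maximal solution from each initial state. If this solution is bounded, it is defined for all $t\ge0$ (Appendix C in [14]).

## 2. Main Results

Formulas (2.1)–(2.14) are numbered as in [6]. The plant is

$$\dot y=f(y)+g(y)\big(u+\varphi'(y,w)\theta+A'(y,w)d\big),\tag{2.1}$$

$$\dot w=h(y,w,\delta).\tag{2.2}$$

Here $y\in\mathbb{R}^n$ is measured, $w\in\mathbb{R}^l$ is unmeasured, $u\in\mathbb{R}$ is the control, and $\theta\in\mathbb{R}^p$, $d\in\mathbb{R}^m$, $\delta\in\mathbb{R}^q$ are unknown inputs. The maps $f,g,\varphi,A,h$ are smooth, with $f(0)=0$, $\varphi(0,0)=0$ and $h(0,0,0)=0$.

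**Assumption (A):** *There are smooth, positive definite, radially unbounded functions $V,Q$ on $\mathbb{R}^n$ and $\Phi,R$ on $\mathbb{R}^l$, smooth functions $k:\mathbb{R}^n\to\mathbb{R}$ and $\mu:\mathbb{R}^n\to(0,+\infty)$ with $k(0)=0$, constants $r>0$, $\Lambda\ge0$, and a continuous non-decreasing $\gamma:\mathbb{R}_+\to\mathbb{R}_+$ such that, for all $y,w,\delta$,*

$$\nabla V(y)\big(f(y)+g(y)k(y)\big)\le-rQ(y),\tag{2.3}$$

$$\nabla\Phi(w)h(y,w,\delta)\le-R(w)+\gamma(|\delta|)+Q(y),\tag{2.4}$$

$$|\varphi(y,w)-\varphi(y,0)|^2+|A(y,w)-A(y,0)|^2\le\mu(y)\big(R(w)+\Lambda\big),\tag{2.5}$$

$$|\varphi(y,0)|^2\le\mu(y)\big(Q(y)+\Lambda+(\nabla V(y)g(y))^2\big).\tag{2.6}$$

In [6] the assumption is written with $\Lambda>0$, while the last assertion of the theorem concerns $\Lambda=0$. We allow both.

The DADS controller of [6] is

$$\begin{aligned}u=k(y)-C\frac{(b+e^z)^3}{a^3\beta^2}\Big[&\mu^2(y)(\nabla V(y)g(y))^2+|A(y,0)|^2\\&+|\varphi(y,0)|^2+\mu(y)+1\Big]\nabla V(y)g(y),\end{aligned}\tag{2.7}$$

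$$\dot z=\Gamma e^{-z}\big(V(y)-\varepsilon\big)^+.\tag{2.8}$$

**Theorem 1 (Karafyllis and Krstic [6]):** *Under Assumption (A), fix $\varepsilon,\Gamma>0$, $a,\beta\in(0,1]$ and $b,C\ge1$ with $2a\beta<br$. There are $\omega\in KL$, $\zeta\in K_\infty$, a continuous non-decreasing $\tilde\zeta:\mathbb{R}_+\to\mathbb{R}_+$ and a continuous $B:\mathbb{R}^{n+l+1}\times\mathbb{R}_+^3\to\mathbb{R}$ with the following property. For every initial state $(y_0,w_0,z_0)$ and all measurable, essentially bounded inputs $d,\theta,\delta$, the solution of (2.1), (2.2), (2.7), (2.8) is unique, exists for all $t\ge0$, and obeys*

$$\limsup_{t\to+\infty}V(y(t))\le\varepsilon,\tag{2.9}$$

$$\limsup_{t\to+\infty}\Phi(w(t))\le\tilde\zeta\Big(\varepsilon+\limsup_{t\to+\infty}|\delta(t)|\Big),\tag{2.10}$$

$$U(y(t),w(t))\le\omega\big(U(y_0,w_0),t\big)+\zeta\big(\chi(\|d\|_\infty,\|\delta\|_\infty,\|\theta\|_\infty,e^{z_0})\big),\tag{2.11}$$

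$$z_0\le z(t)\le z_\infty:=\lim_{s\to+\infty}z(s)\le B(y_0,w_0,z_0,\|d\|_\infty,\|\delta\|_\infty,\|\theta\|_\infty),\tag{2.12}$$

*where*

$$\chi(s_1,s_2,s_3,s_4):=\frac r2\gamma(s_2)+a\,\frac{s_1^2+s_1^4+\big((s_3-b-s_4)^+\big)^2+\big((s_3-b-s_4)^+\big)^4+2\beta\Lambda}{b+s_4},\tag{2.13}$$

$$U(y,w):=V(y)+\frac r2\Phi(w).\tag{2.14}$$

*If $\gamma(0)=0$, then $\tilde\zeta(0)=0$. If $\gamma(0)=\Lambda=0$, the inputs $d,\delta$ tend to zero and $\theta$ is constant, then at least one of the following is true:*

*(i) $y(t)\to0$ and $w(t)\to0$ as $t\to+\infty$;*

*(ii) $|\theta|>b$ and $z_\infty<\ln(|\theta|-b)$.*

The proof uses two lemmas. In both, $\rho\in K_\infty$, $T\in(0,+\infty]$, and $Y:[0,T)\to\mathbb{R}_+$ is locally absolutely continuous. The first lemma is an explicit form of a classical estimate.

**Lemma 1:** *Put $\zeta(s):=\rho^{-1}(2s)$, and let $\omega(\cdot,t)$ be the inverse of $s\mapsto s+t\rho(s)/2$. Then $\omega\in KL$ and $\omega(s,t)\le s$. If $\dot Y\le-\rho(Y)+\alpha$ a.e., where $\alpha:[0,T)\to\mathbb{R}_+$ is measurable and essentially bounded, then*

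$$Y(t)\le\max\big(\omega(Y(0),t),\,\zeta(\|\alpha\|_\infty)\big)\quad\text{for }t\in[0,T).\tag{2.15}$$

*If in addition $T=+\infty$, then*

$$\limsup_{t\to+\infty}Y(t)\le\zeta\Big(\limsup_{t\to+\infty}\alpha(t)\Big).\tag{2.16}$$

The second lemma handles the adaptation.

**Lemma 2:** *Let $\varepsilon,\Gamma>0$ and $M\ge0$. Suppose that $\kappa:[0,T)\to[1,+\infty)$ is locally absolutely continuous and that*

$$\dot Y\le-\rho(Y)+\frac M\kappa,\qquad\dot\kappa=\Gamma(Y-\varepsilon)^+\qquad\text{a.e.}\tag{2.17}$$

*Then*

$$\kappa(t)\le2\kappa(0)+\frac{\Gamma Y(0)^2}{\rho(\varepsilon)}+\frac{M^2}{\rho(\varepsilon)^2}\quad\text{for }t\in[0,T).\tag{2.18}$$

*If in addition $T=+\infty$, then $\limsup_{t\to+\infty}Y(t)\le\varepsilon$.*

## 3. One monotone function gives both the gain bound and regulation

Lemma 2 comes from the fact that

$$W:=\frac\Gamma2\big((Y-\varepsilon)^+\big)^2+\rho(\varepsilon)\kappa-M\ln\kappa\tag{3.1}$$

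is non-increasing under (2.17). The logarithm cancels the perturbation $M/\kappa$ exactly, for small and large gains alike, so there is no need to wait until the gain is large. Only the value $\rho(\varepsilon)$ enters, so the nonlinear decay rate need not be replaced by a linear one. Finally, convergence of $W$ and $\kappa$ forces convergence of the first term, so uniform continuity plays no role.

The table lists the differences from [6]. Its middle column uses the numbering of that paper.

| Task | Proof in [6] | Present proof |
|---|---|---|
| Dissipation inequality | Separate chains of estimates for $\theta$ and $d$, leading to (4.9)–(4.11) | One estimate for both |
| $KL$ estimates | A quoted comparison lemma | A formula for $\omega$, proved directly |
| Gain bound | Semiglobal exponential estimate (4.1)–(4.8), then a threshold, two cases and a crossing time (4.26)–(4.37) | $W(t)\le W(0)$ |
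| Continuity of $B$ | Regularization of a monotone bound | Read off from a formula |
| Regulation | Bounds on $u$ and $\dot V$, uniform continuity, Barbălat's Lemma | $W$ and $\kappa$ converge |

Several ingredients are borrowed. The function $U$, the splitting $|\theta|\le\kappa+(|\theta|-\kappa)^+$, the form of the dissipation inequality, and the plan of bounding the plant state before the gain all come from [6]. Squaring the excess over a deadzone and integrating with respect to the gain are standard in $\lambda$-tracking (see [1]). A squared positive part also occurs in the proof of Lemma 1 of [6]. The last two terms of (3.1) have the form of Volterra's function from population dynamics. Estimates of the type (2.15) are classical (see Lemma 4.4 in [12] for the unforced case), and our derivation is the familiar argument for the $O(1/t)$ rate of gradient flows. The contribution here is the use of (3.1) for DADS and the resulting short proof.

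## 4. Proofs of Main Results

We begin with the two lemmas.

**Proof of Lemma 1:** The number $\omega(s,t)$ is the unique solution $x\ge0$ of $x+t\rho(x)/2=s$. It is therefore of class $K$ in $s$, non-increasing in $t$, at most $s$, and at most $\rho^{-1}(2s/t)$ for $t>0$. If $(s_j,t_j)\to(s,t)$, every limit point of the bounded sequence $\omega(s_j,t_j)$ solves the same equation. Thus $\omega$ is continuous, and $\omega\in KL$.

Let $c:=\zeta(\|\alpha\|_\infty)$. At almost every time at which $Y>c$, we have $\dot Y\le-\rho(Y)/2\le0$. Suppose that $Y(t)>c$. Then $Y>c$ on all of $[0,t]$, since $Y$ could not increase after a last time in $[0,t]$ with $Y\le c$. Hence $Y$ is non-increasing on $[0,t]$, and

$$Y(0)-Y(t)\ge\frac12\int_0^t\rho(Y(s))\,ds\ge\frac t2\rho(Y(t)).$$

This says that $Y(t)\le\omega(Y(0),t)$, which proves (2.15). For (2.16), apply (2.15) from an initial time $\tau$, let $t\to+\infty$, and then let $\tau\to+\infty$. ◁

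**Proof of Lemma 2:** The map $s\mapsto((s-\varepsilon)^+)^2$ is $C^1$. So the function $W$ in (3.1) is locally absolutely continuous, and almost everywhere

$$\dot W=\Gamma(Y-\varepsilon)^+\Big(\dot Y+\rho(\varepsilon)-\frac M\kappa\Big)\le\Gamma(Y-\varepsilon)^+\big(\rho(\varepsilon)-\rho(Y)\big)\le0.$$

Since $0\le M\ln\kappa\le M\sqrt\kappa\le\frac{\rho(\varepsilon)}2\kappa+\frac{M^2}{2\rho(\varepsilon)}$, we get

$$\frac{\rho(\varepsilon)}2\kappa(t)-\frac{M^2}{2\rho(\varepsilon)}\le W(t)\le W(0)\le\frac\Gamma2Y(0)^2+\rho(\varepsilon)\kappa(0),$$

which gives (2.18).

If $T=+\infty$, then $\kappa$ and $W$ are monotone and bounded, so they converge. By (3.1), $(Y-\varepsilon)^+$ converges too. Its limit is zero, because it equals $\dot\kappa/\Gamma$ and $\kappa$ is bounded. ◁

We now turn to the theorem.

**Proof of Theorem 1:** Omitted arguments are the current values of $y$ and $w$.

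*Step 1: The dissipation inequality.* Set

$$\kappa:=b+e^z,\qquad v:=\nabla V g,\qquad\eta:=(|\theta|-\kappa)^+,\qquad\sigma:=\sqrt{|d|^2+\eta^2},$$

$$N:=|(\varphi(y,0),A(y,0))|,\qquad E:=Q+R+2\Lambda+v^2.$$

The sum of (2.5) and (2.6) is

$$|\varphi(y,0)|^2+|\varphi-\varphi(y,0)|^2+|A-A(y,0)|^2\le\mu E.$$

Hence $|\varphi|\le\sqrt{2\mu E}$ and $|(\varphi,A)|\le N+\sqrt{\mu E}$. From $|\theta|\le\kappa+\eta$ and the Cauchy–Schwarz inequality,

$$|\varphi'\theta+A'd|\le\kappa|\varphi|+\sigma|(\varphi,A)|\le\sigma N+(\sqrt2\kappa+\sigma)\sqrt{\mu E}.$$

Multiply by $x:=\kappa|v|/a$ and write $X:=\mu x^2/\beta$. Using $s_1s_2\le s_1^2+s_2^2/4$ three times, together with $(\sqrt2\kappa+\sigma)^2\le4\kappa^2+2\sigma^2$, we obtain

$$\begin{aligned}\frac\kappa a\,v(\varphi'\theta+A'd)&\le\sigma Nx+\sqrt{\beta E}\,(\sqrt2\kappa+\sigma)\sqrt X\\&\le\sigma^2+N^2x^2+\beta E+\kappa^2X+\tfrac12\sigma^2X\\&\le\sigma^2+\tfrac14\sigma^4+\beta E+N^2x^2+\kappa^2X+X^2.\end{aligned}\tag{4.1}$$

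Since $C,\kappa\ge1\ge a,\beta$, the feedback (2.7) satisfies

$$\frac\kappa a\,v(k-u)=CX^2+\frac{C\kappa^2}{a^2\beta^2}(N^2+\mu+1)x^2\ge X^2+N^2x^2+\kappa^2X+\beta v^2.\tag{4.2}$$

By (2.3), $\dot V\le-rQ+v(\varphi'\theta+A'd)-v(k-u)$. Subtracting (4.2) from (4.1) and using $\sigma^4\le2(|d|^4+\eta^4)$ therefore gives

$$\dot V\le-rQ+\frac a\kappa\Big(|d|^2+|d|^4+\eta^2+\eta^4+2\beta\Lambda+\beta(Q+R)\Big).\tag{4.3}$$

Add $r/2$ times (2.4) and use $\kappa\ge b$. With $\lambda:=r/2-a\beta/b>0$, the result is

$$\dot U\le-\lambda(Q+R)+\chi(|d|,|\delta|,|\theta|,e^z).\tag{4.4}$$

*Step 2: The plant state.* Applying (F1) three times and taking the minimum, choose $\rho\in K_\infty$ such that, for all $y,w$,

$$\rho(U)\le\lambda(Q+R),\qquad\rho(Q+R)\le U,\qquad\rho(\Phi)\le R.\tag{4.5}$$

Setting $w=0$ shows that also

$$\rho(V)\le rQ,\qquad Q\le\rho^{-1}(V).\tag{4.6}$$

Let $\omega,\zeta$ be the functions of Lemma 1 for this $\rho$.

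Consider a maximal solution, defined on $[0,T)$. By (2.8), $z$ is non-decreasing. The function $\chi$ is non-decreasing in its first three arguments and non-increasing in the fourth. So the last term of (4.4) is a.e. at most

$$\chi_0:=\chi(\|d\|_\infty,\|\delta\|_\infty,\|\theta\|_\infty,e^{z_0}).$$

Now (4.4), (4.5) and (2.15) give (2.11) on $[0,T)$. In particular, $U\le U(y_0,w_0)+\zeta(\chi_0)$ there.

*Step 3: The gain and regulation.* By this bound and (4.3), (4.5), (4.6), (2.8), the functions $Y=V(y)$ and $\kappa=b+e^z$ satisfy (2.17) with

$$M:=\|d\|_\infty^2+\|d\|_\infty^4+\|\theta\|_\infty^2+\|\theta\|_\infty^4+2\Lambda+\rho^{-1}\big(U(y_0,w_0)+\zeta(\chi_0)\big).$$

Lemma 2 yields

$$z_0\le z(t)\le B:=\ln\left(2(b+e^{z_0})+\frac{\Gamma V(y_0)^2}{\rho(\varepsilon)}+\frac{M^2}{\rho(\varepsilon)^2}\right).\tag{4.7}$$

This $B$ is a continuous function of $(y_0,w_0,z_0,\|d\|_\infty,\|\delta\|_\infty,\|\theta\|_\infty)$. As $U$ is radially unbounded, the whole solution is bounded, and $T=+\infty$ by (F2). Thus (2.11) and (2.12) hold for all $t\ge0$, and the last assertion of Lemma 2 is (2.9).

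*Step 4: The remaining limits.* By (2.4), (4.5) and (4.6),

$$\dot\Phi\le-\rho(\Phi)+\gamma(|\delta|)+\rho^{-1}(V).$$

Hence (2.16) and (2.9) give (2.10) with $\tilde\zeta(s):=\zeta\big(\gamma(s)+\rho^{-1}(s)\big)$. This function is continuous and non-decreasing, and $\tilde\zeta(0)=0$ if $\gamma(0)=0$.

Lastly, let $\gamma(0)=\Lambda=0$, let $d,\delta$ tend to zero, and let $\theta$ be constant. If $|\theta|>b+e^{z_\infty}$, then (ii) holds. Otherwise the last term of (4.4) tends to zero. Then (4.5) and (2.16) give $U(y(t),w(t))\to0$, which implies (i). ◁

## 5. Concluding Remarks

The argument proves every assertion of Theorem 1 of [6] and gives the explicit gain bound (4.7). That bound was chosen for brevity and is not claimed to be sharp. For linear decay rates, the bounds on $e^z$ in [6, 8] grow linearly in the size of the perturbation, whereas (2.18) is quadratic in $M$.

The other two theorems of [6] are not reproved here. Theorem 2 of [6] follows from Theorem 1 through a separate verification of Assumption (A). For the reaction-diffusion example in Theorem 3 of [6], Lemma 2 applies directly to inequality (3.20) of that paper. It gives boundedness of the gain and regulation of the measured state, with a different gain bound.
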